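# A Plateau in the Replica Number at Every Temperature for $K$-Body Spin Glasses with $K\ge3$ and Even Connectivity $C>K$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\pm J$ Ising spin glass with $K$-body interactions on a random hypergraph of connectivity $C$ is studied for $K\ge3$ and even $C>K$. It is proved that, at every temperature $T>0$, the limiting cumulant generating function $\phi(n)$ of the free energy is constant for $0\le n<\min(1,cT)$, where $c>0$ depends only on $K$ and $C$. The average is over both the couplings and the hypergraph. The free energy is the extremum of a factorized Mézard–Parisi functional, with any number of steps, whose breaking parameters are all bounded away from zero. This establishes the plateau on which the thermodynamic construction of Nakajima and Hukushima rests, including their case $K=3$, $C=4$. One-step replica symmetry breaking is neither assumed nor concluded. For $K\ge3$ and any $C>K$, it is also shown that on a typical fixed hypergraph the couplings cause only bounded fluctuations of the total free energy.

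## I. Introduction

The replica method obtains the free energy of a spin glass (SG) by continuing the moments $[Z^n]$ of the partition function to $n=0$. At low temperature the continuation requires Parisi's replica symmetry breaking (RSB) [1], which is known to be exact for the Sherrington–Kirkpatrick model [2]. Mean-field models break the symmetry in two ways. With two-body interactions, Parisi's breaking parameters come arbitrarily close to zero. With $p$-body interactions, $p\ge3$, the smallest one is positive, and it stays positive below the Gardner temperature, where the one-step (1RSB) solution fails [3]. For fully connected models this second picture is now rigorous [4,5].

Nakajima and Hukushima [6,7] proposed a thermodynamic reading of the second mechanism. The cumulant generating function $\phi(n)$ of the free energy is monotone. If its replica symmetric (RS) expression loses monotonicity at some $n_m>0$, they continue it as a constant on $[0,n_m]$. The free energy can then be read off at a positive replica number. In Ref. [7] they applied this to the $K$-body model on a regular random hypergraph and recovered the factorized 1RSB cavity solution [8,9]. They compared the result with simulations and left its validity open. The answer is expected to depend on $K$, since for $K=2$ Parisi and Rizzo predict $\phi(n)-\phi(0)\propto n^5$ in the SG phase [10].

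Rigorous results for finite connectivity do not settle whether the plateau exists. Interpolation bounds [11,12] and an abstract variational formula [13] cover even $K$. The Mézard–Parisi formula was recently proved for even $K$ and Poisson degrees [14,15], and Panchenko has characterized the underlying spin distributions [16]. These theorems give an extremum over all RSB schemes and do not locate the breaking parameters. Explicit 1RSB solutions are known for some zero-temperature problems of large degree or arity [17,18]. A proof for all temperatures cannot follow that route, because full RSB is expected at low temperature once $C$ is large [19].

In this paper we prove that the plateau exists at every temperature for $K\ge3$ and even $C>K$. The proof does not identify the optimal scheme. It shows that the first level of an optimal scheme has non-negative complexity, up to a controlled error, whenever its breaking parameter is small. That parameter can therefore be raised at no cost. Three facts are responsible.

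- A site of even degree can be cut into two equal halves. This gives a reflection inequality, which replaces the convexity that is missing for odd $K$.
- For $K\ge3$, gauge symmetry prevents two inputs of an interaction from carrying information about each other's sign.
- For $C>K$, the remaining, gauge-invariant, correlations cannot be marginal.

The paper is organized as follows. Section II defines the model and states the results. Section III proves the main theorem, and Sec. IV discusses it. The cavity bound, the only step that uses Ref. [16], is proved in the Appendix.

## II. Model and Replica Analysis

### A. Preliminary

Let $\beta=1/T$, and let $[\cdots]$ denote the disorder average. For a system of $N$ spins put

$$\phi_N(n)=-\frac{1}{N\beta n}\log[Z^n],\qquad \phi_N(0)=-\frac1{N\beta}[\log Z].$$

By Jensen's inequality $\phi_N$ is non-increasing.

Fix breaking parameters $0<m_1<\dots<m_r<1$. A *field* is a bounded function $X$ of independent random variables $\xi_1,\dots,\xi_r$. Its nested average is $\mathcal N[X]=X_0$, where

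$$X_r=X,\qquad X_{j-1}=m_j^{-1}\log \mathbb E_{\xi_j}e^{m_jX_j}.$$

Fields are *independent* if they use independent variables at every level. On independent fields $\mathcal N$ is additive.

The *type* of a field is its nested law. A type of depth $0$ is a number, and a type of depth $j$ is a probability law on types of depth $j-1$. The types of given depth with values in a compact interval form a compact metric space. The nested average of a continuous function of independent fields depends continuously on their types and on the $m_j$. We write $a*b$ for the type of the sum of independent fields of types $a$ and $b$. A type is *symmetric* if it is invariant under the flip $X\to-X$.

We use two standard facts; see, e.g., Ref. [20], Ch. 2.

*Tilting.* Let $X$ and $h$ be fields on the same variables. Let $\tilde h$ be the field $h$ after the conditional law of each $\xi_j$ has been reweighted by $e^{m_j(X_j-X_{j-1})}$. For any independent family of fields $h'$,

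$$\mathcal N[X+Y(h,h')]=\mathcal N[X]+\mathcal N[Y(\tilde h,h')].\tag{1}$$

If $X$ is a function of $h$, this operation on types is inverted by tilting with $-X$.

*Cascades.* Let $(v_\alpha)_{\alpha\in\mathbb N^r}$ be the unnormalized Ruelle cascade with parameters $m_j$. Generate $X_\alpha$ by putting an independent copy of $\xi_j$ on each node of depth $j$. For $0<n<m_1$,

$$\mathbb E\Big(\sum_\alpha v_\alpha e^{X_\alpha}\Big)^n=e^{n\mathcal N[X]}\,\mathbb E\Big(\sum_\alpha v_\alpha\Big)^n<\infty.\tag{2}$$

### B. Model

There are $M=CN/K$ interactions. Each has $K$ *legs*, one in each of the *slots* $1,\dots,K$. The legs are partitioned uniformly at random into $N$ sites of $C$ legs each. The Hamiltonian is

$$H=-\sum_{\mu=1}^MJ_\mu\,\sigma_{\mu(1)}\cdots\sigma_{\mu(K)},$$

where $\sigma_i=\pm1$ and the $J_\mu$ are independent uniform signs.

The hypergraph is simple with probability bounded away from zero. Conditioning on this event increases $[Z^n]$ by at most a constant factor and changes $[\log Z]$ by $O(\sqrt N)$. Hence Theorem 1 below also holds for the ensemble of Ref. [7].

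As a tool we use the *partite model*, in which the legs of each slot are partitioned separately. Throughout, legs left over for reasons of divisibility are made into sites of their own.

A *trial* consists of breaking parameters and a symmetric type $\pi$ with values in $[-\beta,\beta]$. Given trials $\pi_1,\dots,\pi_K$ with common parameters, take independent fields $u_{k,i}$ of type $\pi_k$ and put $h_k=\sum_{i=1}^{C-1}u_{k,i}$. Define

$$\mathcal P(\pi_1,\dots,\pi_K)=\frac CK\,\mathcal N\Big[\log\sum_{\sigma\in\{\pm1\}^K}e^{\beta\sigma_1\cdots\sigma_K+\sum_k\sigma_kh_k}\Big]-\frac{C-1}K\sum_{k=1}^K\mathcal N\big[\log2\cosh(h_k+u_{k,C})\big].\tag{3}$$

Write $\mathcal P(\pi)=\mathcal P(\pi,\dots,\pi)$, and let $p_*$ be its infimum over all trials of all depths. This is the factorized functional, in which every leg receives the same type. For $r=1$ and $m_1=n$, the quantity $-T\mathcal P$ is the RS functional of Ref. [7], with one of its two distributions eliminated by the saddle-point equation.

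### C. Results

**Theorem 1.** *Let $K\ge3$ and let $C>K$ be even. There is $c=c(K,C)>0$ such that the following holds for every $T>0$, with $n_0=\min(1,cT)$.*

*(a) For $0\le n<n_0$, $\ \lim_{N\to\infty}\phi_N(n)=-Tp_*$.*

*(b) For every $n<n_0$, the infimum $p_*$ is unchanged when it is restricted to trials with $m_1>n$.*

Standard concentration bounds a deviation $tN$ of the free energy by $e^{-{\rm const}\cdot t^2N}$. The plateau makes the exponent linear in $t$, also at zero temperature.

**Corollary 2.** *Under the same assumptions, let $F=-T\log Z$ and $E_0=\min_\sigma H$. For $t>0$,*

$$\mathbb P(F\le[F]-tN)\le e^{-n_0\beta tN+o(N)},\qquad \mathbb P(E_0\le[E_0]-tN)\le e^{-ctN+o(N)}.$$

*For small $T$, the length of the plateau in $n\ge0$ lies between $cT$ and $c'T$, with $c'=c'(K,C)$.*

*Proof.* The first bound is Markov's inequality for $Z^n$ with $n\uparrow n_0$. The second follows on letting $T\to0$, since $0\le E_0-F\le TN\log2$.

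Because $M/N=C/K>1$, the annealed bound at a fixed low temperature gives $[E_0]\ge-(1-\kappa)M$ for some $\kappa>0$. Hence $[\log Z]\le M\log2+\beta(1-\kappa)M$. On the other hand $[Z^n]\ge2^{-M}e^{n\beta M}$. On the plateau these two bounds force $n^{-1}\log2\ge\kappa\beta-\log2$. ∎

When the hypergraph is held fixed, an elementary argument gives more. An *even cover* is a non-empty set of interactions that meets every site an even number of times.

**Proposition 3.** *Fix any hypergraph with $M$ interactions and no even cover of size less than $d$, and average over $J$ only. If $n$ is real and $x=Mn^2\beta^2/4d<1$, then*

$$\log[Z^n]\le n[\log Z]-2\log(1-x).$$

*Proof.* By gauge invariance, the Fourier–Walsh expansion of any function $g$ of $Z$ contains only the empty set and even covers. This parity observation is used in Ref. [21]. It gives ${\rm Var}\,g\le (4d)^{-1}\sum_\mu[(g-g^\mu)^2]$, where $g^\mu$ has $J_\mu$ reversed.

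For $g=Z^{n/2}$ the ratio $g^\mu/g$ lies between $e^{-|n|\beta}$ and $e^{|n|\beta}$. The inequality then gives $[Z^n]\le[Z^{n/2}]^2/(1-x)$. Iterate as in Ref. [22], using $\log(1-4^{-j}x)\ge4^{-j}\log(1-x)$. ∎

Even covers are the codewords of a low-density parity-check code of column weight $K$. For $K\ge3$ and $C>K$, Gallager's minimum-distance theorem gives $d\ge\delta M$ with probability tending to one, for some $\delta(K,C)>0$ [23]. On such a hypergraph $F$ and $E_0$ have fluctuations of order one, with exponential tails. Proposition 3 says nothing about the fluctuations caused by the hypergraph. Those are the difficulty in Theorem 1.

## III. Proof of the Plateau

From now on $K\ge3$, and $C>K$ is even.

### A. Reflection at a site

Let $\mathcal L=\mathcal L_1\sqcup\mathcal L_2$ be a set of $O(N)$ legs. Let $\Omega$ be a random positive function on $\{\pm1\}^{\mathcal L}$ with finite $n$-th moments. Assume that reversing any one coordinate preserves the law of $\Omega$ and changes $\log\Omega$ by $O(\log N)$.

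For a partition $G$ of $\mathcal L$, let $Z(G)$ be the sum of $\Omega$ over the configurations that are constant on each part. Moving one leg to another part changes $\log Z(G)$ by $O(\log N)$.

**Lemma 4.** *Let $G$ be uniform among the partitions into sites of size $C$ that have a prescribed number $x_j$ of sites with $j$ legs in $\mathcal L_1$, $0\le j\le C$. Let $G'$ partition $\mathcal L_1$ and $\mathcal L_2$ separately and uniformly. For $N^{-1/3}\le n<1$,*

$$n^{-1}\log[Z(G)^n]\ge n^{-1}\log[Z(G')^n]-O(N^{3/4}).$$

*Proof.* We combine Salez's random-walk interpolation [24] with repeated reflections, as in chessboard estimates [25].

Fix $0<j<C$ and put $j'=\min(j,C/2)$. Cut each of the $x_j$ sites at random into two halves of $C/2$ legs. The half of the first kind has $j'$ legs in $\mathcal L_1$, and the half of the second kind has $j-j'$. Given the halves and the other sites, $G$ matches the two kinds uniformly.

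Merging two halves $a,a'$ multiplies $Z$ by $(1+\langle\sigma_a\sigma_{a'}\rangle)/2$. Reversing all legs of $a$ preserves $Z$ and the law of $\Omega$, and it changes the sign of this correlation. The odd terms of the binomial series therefore drop out:

$$[Z_{\rm merged}^n]=2^{-n}\big[Z^n\,(1-k(a,a'))\big],\qquad k(a,a')=\sum_{i=2,4,\dots}\Big|\binom ni\Big|\langle\sigma_a\sigma_{a'}\rangle^i.$$

The kernel $k$ is positive semidefinite, with values in $[0,1/2]$.

Let $Y(q_1,q_2,q)$ be the mean of $Z^n$ for a uniform partial matching of the halves that has $q_1$ pairs inside the first kind, $q_2$ pairs inside the second, and $q$ mixed pairs. Put $\Delta=\lceil N^{2/3}\rceil$. Suppose at least $\Delta/2$ halves of each kind are unmatched. Positivity of $k$, followed by the inequality of arithmetic and geometric means, gives

$$\log Y(q_1,q_2,q+1)\ge\tfrac12\log Y(q_1+1,q_2,q)+\tfrac12\log Y(q_1,q_2+1,q)-O(1/\Delta).$$

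The error accounts for the diagonal $a=a'$.

Iterate this inequality from $(0,0,x_j-\Delta)$ until $q=0$. The difference $q_1-q_2$ is a simple random walk. It reaches $\pm\Delta/2$ with probability $e^{-\Omega(N^{1/3})}$, and we stop it if it does. Thus matching each kind within itself raises $n^{-1}\log[Z^n]$ by at most $O(N/n\Delta+\Delta\log N)=O(N^{2/3}\log N)$. If $x_j\le\Delta$, this bound is immediate.

The new partition is again uniform given its counts. Half of the new sites lie entirely in $\mathcal L_1$ or entirely in $\mathcal L_2$. If we always choose the $j$ with largest $x_j$, then $O(\log N)$ such steps leave $O(1)$ mixed sites. ∎

The lemma also holds for an unconstrained uniform $G$, by conditioning on the $x_j$. Suppose the disorder consists of uniform partitions and $O(N)$ independent signs, each of influence $O(\log N)$. Then Azuma's inequality gives $0\le n^{-1}\log[Z^n]-[\log Z]=O(nN\log^2N)$. Taking $n=N^{-1/3}$, we obtain

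$$[\log Z(G)]\ge[\log Z(G')]-O(N^{3/4}).\tag{4}$$

**Proposition 5.** *For every trial $\pi$ and $0<n<m_1$,*

$$\limsup_{N\to\infty}\frac1{Nn}\log[Z^n]\le\mathcal P(\pi).\tag{5}$$

*Moreover, for all trials $\pi_1,\dots,\pi_K$ with common parameters,*

$$\lim_{N\to\infty}\frac1N[\log Z]=p_*\le\mathcal P(\pi_1,\dots,\pi_K).\tag{6}$$

*Proof.* Let $\mathcal L_1$ be the $CN$ legs of the model. Let $\mathcal L_2$ consist of $C(C-1)N$ auxiliary legs, which carry independent fields $u_l$ of type $\pi$. Apply Lemma 4 with $x_1=CN$ and

$$\Omega(\tau)=\exp\Big(\beta\sum_\mu J_\mu\prod_{l\in\mu}\tau_l\Big)\sum_\alpha v_\alpha\exp\Big(\sum_{l\in\mathcal L_2}u_{l,\alpha}\tau_l\Big).$$

Under $G$ the system consists of $M$ copies of the first term of (3). The signs $J_\mu$ do not matter there, because $\pi$ is symmetric. Under $G'$ it consists of the original model and $(C-1)N$ copies of the second term. Equation (2) now gives (5).

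Apply the same argument one slot at a time, with $\pi_k$ in slot $k$. Together with Jensen's inequality it gives

$$\limsup N^{-1}[\log Z^{\rm part}]\le\mathcal P(\pi_1,\dots,\pi_K)$$

for the partite model. Separating the slots by (4) gives $[\log Z]\ge[\log Z^{\rm part}]-o(N)$. The Appendix proves

$$\liminf N^{-1}[\log Z^{\rm part}]\ge p_*.\tag{7}$$

These three inequalities, (5) and Jensen's inequality give (6). ∎

### B. Minimizers solve the cavity equation

Fix $r\ge2$ and the breaking parameters, and write $m=m_1$. Let $\mathcal N'$ be the nested average over the levels $2,\dots,r$. The letters $a,b$ denote types of depth $r-1$, so a trial is a symmetric law $\pi(db)$. Put

$$\Lambda(a)=\mathcal N'[\log2\cosh h]\qquad\text{for }h\text{ of type }a.$$

The functional (3) is unchanged when any $\pi_k$ is multiplied by a positive constant, so we need not normalize.

Given independent fields $h_2,\dots,h_K$ of types $a_2,\dots,a_K$, define $z$ and $u$ by

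$$\sum_{\sigma_2,\dots,\sigma_K}e^{\beta\sigma\sigma_2\cdots\sigma_K+\sum_{k\ge2}\sigma_kh_k}=z\,e^{\sigma u},\qquad\sigma=\pm1.$$

Then $|u|\le\beta$. Let $b(a_2,\dots,a_K)$ be the type of $u$ tilted by $\log z$. Let $\pi'$ be its law when the $a_k$ are drawn from $\pi^{*(C-1)}$ and reweighted by $e^{m\mathcal N'[\log z]}$. Then $\pi'$ is again a trial, and $\pi'=\pi$ is the cavity equation.

Put $\gamma=\pi^{*(C/2-1)}$. For symmetric signed measures $\mu,\mu'$ and bounded functions $\chi$, define

$$\mathcal B(\mu,\mu')=\iint e^{m\Lambda(a*a')}(\mu*\gamma)(da)(\mu'*\gamma)(da'),\qquad L_\chi(\mu)=\int\chi(a)e^{m\Lambda(a)}(\mu*\gamma)(da).$$

**Lemma 6.** *There is a positive measure $\mathfrak m$ of mass at most one, on functions with $|\chi|\le1$, such that*

$$2^m\mathcal B(\mu,\mu)=L_1(\mu)^2-\int L_\chi(\mu)^2\,\mathfrak m(d\chi).\tag{8}$$

*If $L_1(\mu)=0$ and $\mathcal B(\mu,\mu)\ge0$, then $\mu*\gamma=0$.*

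*Proof.* For $h$ of type $a$, let $x=\tanh\tilde h$, where the tilt is by $\log2\cosh h$. By (1),

$$\Lambda(a*a')=\Lambda(a)+\Lambda(a')-\log2+\mathcal N'[\log(1+xx')].$$

By (2), $e^{m\mathcal N'[\log(1+xx')]}$ is the mean of $(1+\sum_\alpha\bar v_\alpha x_\alpha x'_\alpha)^m$. Here $\bar v$ is the normalized cascade with parameters $m_2,\dots,m_r$, under the law reweighted by the $m$-th power of the total mass.

Expand this power. The term of order $j$ is $\binom mj$ times an average of $\chi(a)\chi(a')$, where

$$\chi(a)=\mathbb E\,x_{\alpha_1}\cdots x_{\alpha_j}$$

depends on the leaves only through their genealogy. Odd orders vanish against symmetric measures. For even $j\ge2$ the coefficients are negative, with sum at least $-1/2$. This proves (8).

Every genealogy has positive probability. Under the assumptions of the second statement we therefore have $L_\chi(\mu)=0$ for all these functions $\chi$, including the odd ones. They are closed under products, since two families of leaves can be placed in disjoint subtrees of the root. They separate types, by induction on the depth and because tilting is invertible. The Stone–Weierstrass theorem gives $\mu*\gamma=0$. ∎

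**Lemma 7.** *At fixed breaking parameters $\mathcal P(\pi)$ attains its minimum, and every minimizer satisfies $\pi'=\pi$.*

*Proof.* Existence follows from compactness. By (1), the derivative of $m\mathcal P(\pi+t\pi')$ at $t=0$ is

$$C(C-1)\Big(\frac{\mathcal B(\pi',\pi')}{\mathcal B(\pi,\pi')}-\frac{\mathcal B(\pi',\pi)}{\mathcal B(\pi,\pi)}\Big).$$

At a minimizer this is non-negative, so $\mathcal B$ is positive semidefinite on the span of $\pi$ and $\pi'$. Apply Lemma 6 to the combination $\pi'-\lambda\pi$ on which $L_1$ vanishes. Comparing total masses gives $\lambda=1$, and hence $\pi'*\gamma=\pi*\gamma$.

It remains to cancel $\gamma$. We claim that the types of each depth are separated by countably many functions that are additive under $*$ and bounded on the types with values in any fixed interval. At depth zero take the identity. Given such functions at one depth, their joint cumulants serve at the next. This proves the claim, and so $\pi'=\pi$. ∎

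### C. Complexity of the first level

**Proposition 8.** *There are $c,A>0$, depending only on $K$ and $C$, with the following property. If $r\ge2$, $m\beta\le c$, and $\pi$ minimizes $\mathcal P$ at fixed breaking parameters, then*

$$\frac{\partial\mathcal P}{\partial m_1}(\pi)\le A\beta\,\big(\mathcal P(\pi)-p_*\big).$$

The quantity $-m^2\partial\mathcal P/\partial m_1$ is the complexity of the first level. In the proof we write $\epsilon=m\beta$ and $e=\mathcal P(\pi)-p_*$. All implied constants depend only on $K$ and $C$.

**Step 1: an entropy formula.** We introduce three probability laws.

- The site law is $\nu_s\propto e^{m\Lambda(b_1*\cdots*b_C)}\prod_i\pi(db_i)$.
- The law $\nu$ of $(b_{k,i})_{k\le K,\,i<C}$ is the product of copies of $\pi$, reweighted by $e^{m\mathcal N'[\cdots]}$, where $[\cdots]$ is the first bracket in (3).
- The interaction law $\nu_f$ is the law under $\nu$ of the $K$ types $a_k=b_{k,1}*\cdots*b_{k,C-1}$.

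Each has density $1+O(\epsilon)$ with respect to the product of its marginals.

Consider the pair $(a,b)=(b_2*\cdots*b_C,\,b_1)$ under $\nu_s$, and the pair $(a,b)=(a_1,\,b(a_2,\dots,a_K))$ under $\nu_f$. By (1) and Lemma 7, both have the law

$$\eta(da,db)\propto e^{m\Lambda(a*b)}\pi^{*(C-1)}(da)\,\pi(db).$$

Under $\nu_s$, $b_1$ is independent of $(b_2,\dots,b_C)$ given $a$. Under $\nu_f$, $a_1$ is independent of $(a_2,\dots,a_K)$ given $b$. Under $\nu$, each group $(b_{k,i})_{i<C}$ has the law of $(b_2,\dots,b_C)$ under $\nu_s$, and it depends on the other groups only through $a_k$.

Let $D_s$ and $D_f$ be the relative entropies of $\nu_s$ and $\nu_f$ with respect to the products of their marginals. Let $I$ be the mutual information of $\eta$, and let $D_1$ be the relative entropy of the law of $b$ with respect to $\pi$.

The derivative of $m^{-1}\log\mathbb Ee^{mX}$ in $m$ is $m^{-2}$ times the relative entropy of the tilted law. For $\nu_s$ that entropy is $D_s+CD_1$. For $\nu$ it is $D_f+K\big(D_s-I+(C-1)D_1\big)$. Therefore

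$$m^2\,\partial\mathcal P/\partial m_1=D_s+\frac CKD_f-CI.\tag{9}$$

**Step 2: correlations of three or more inputs favor complexity.** Define operators between the spaces of centered square-integrable functions of $a$ and of $b$ by

$$Wg=\mathbb E_\eta[g(a)\mid b],\qquad Pg=\mathbb E_{\nu_s}[g(b_2)\mid a],\qquad Qg=\mathbb E_{\nu_f}[g(a_2)\mid b].$$

By the conditional independence in Step 1, the self-adjoint correlation operators of $(b_1,b_2)$ and of $(a_1,a_2)$ are

$$R_s=WP,\qquad R_f=W^*Q.$$

Let $\|\cdot\|$ be the Hilbert–Schmidt norm, and put

$$w=\|W\|^2,\qquad\alpha_s=w-(C-1)\|R_s\|^2,\qquad\alpha_f=w-(K-1)\|R_f\|^2.$$

Take the Hoeffding decomposition of the density of $\nu_s$ with respect to the product of its marginals. Let $s_j$ be the squared norm of one component of order $j$. Then $s_1=0$ and $s_2=\|R_s\|^2$. The number $w$ is the $\chi^2$-information between $b_1$ and the other inputs. Since all densities are $1+O(\epsilon)$, the following hold up to factors $1+O(\epsilon)$:

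$$w=\sum_{j\ge2}\binom{C-1}{j-1}s_j,\qquad I=\frac w2,\qquad\frac{D_s}C=\sum_{j\ge2}\frac1{2j}\binom{C-1}{j-1}s_j.$$

Hence $\alpha_s\ge-O(\epsilon w)$ and $D_s/C\le w/4-\alpha_s/12+O(\epsilon w)$. The same computation applies to $\nu_f$. Equation (9) then gives

$$m^2\,\partial\mathcal P/\partial m_1\le-\frac C{12}(\alpha_s+\alpha_f)+O(\epsilon w).\tag{10}$$

We shall fix a small $\delta=\delta(K,C)$ and then take $c$ much smaller than $\delta$. If $\alpha_s+\alpha_f\ge\delta w$, the right side of (10) is non-positive, and the proposition holds. We may therefore assume

$$\alpha_s\le2\delta w,\qquad\alpha_f\le2\delta w.\tag{11}$$

We will deduce $w=O(me)$. Then (10) gives $m^2\partial\mathcal P/\partial m_1\le O(\epsilon w)=O(m^2\beta e)$, as required.

**Step 3: only even functions contribute.** Put $\bar P=\sqrt{C-1}\,P$ and $\bar Q=\sqrt{K-1}\,Q$. Conditional expectation contracts the norm of $\sum_{i\ge2}g(b_i)$, and likewise at an interaction. Hence $\bar P$ and $\bar Q$ have operator norm at most $1+O(\epsilon)$.

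Split each function space into the functions that are even and odd under the flip. The operators $W$ and $P$ respect this splitting, and $Q$ maps even functions to even functions.

The law $\nu_f$ is invariant under flipping any two coordinates. Since $K\ge3$, we can flip $a_2$ and $a_3$, which leaves $b$ unchanged. Hence $Q$ annihilates odd functions.

The bound on $\alpha_f$ in (11) now shows that the odd part of $W$ has squared norm $O(\delta w)$. From here on all operators are restricted to even functions. Put

$$S=-W\bar P,\qquad R=W^*\bar Q,\qquad X=\bar P^*R\bar P=-S\bar Q\bar P.$$

These operators are self-adjoint. By (11), each of $\|W\|^2$, $\|S\|^2$ and $\|R\|^2$ equals $(1+O(\delta))w$.

Expanding the square gives $\|W-W\bar P\bar P^*\|^2=O(\delta w)$. Consequently $\|R-\bar P\bar P^*R\|^2=O(\delta w)$. Using also the adjoint of this estimate, we get $\|R-\bar PX\bar P^*\|^2=O(\delta w)$. Thus

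$$\|X\|^2\ge(1-O(\sqrt\delta))\,w.\tag{12}$$

**Step 4: $S$ is positive.** Let $g$ be a bounded, even, centered function of $b$, and put $\lambda(g)=L_1(g\pi)/L_1(\pi)$. The measure $\mu=(g-\lambda(g))\pi$ satisfies

$$L_1(\mu)=0,\qquad \frac{\mathcal B(\mu,\mu)}{\mathcal B(\pi,\pi)}=\langle g,R_sg\rangle+\lambda(g)^2.$$

By (8),

$$-\langle g,R_sg\rangle=\lambda(g)^2+\frac{2^{-m}}{\mathcal B(\pi,\pi)}\int L_\chi(\mu)^2\,\mathfrak m(d\chi).$$

Each linear functional of $g$ on the right is an inner product with a function of size $O(1)$. Therefore

$$S=\int\varphi\otimes\varphi\;\mathfrak n(d\varphi)\succeq0,\tag{13}$$

where $\mathfrak n$ is a positive measure of mass $O(1)$ on even centered functions with $|\varphi|\le1$.

**Step 5: two second variations.** Put $B=(C-1)(K-1)$. For a bounded, even, centered $\varphi$, let $\pi_k=(1+t_k\varphi)\pi$. Then

$$m\big(\mathcal P(\pi_1,\dots,\pi_K)-\mathcal P(\pi)\big)=\frac CK\log\mathbb E_\nu\prod_{k,i}\big(1+t_k\varphi(b_{k,i})\big)-\frac{C-1}K\sum_k\log\mathbb E_{\nu_s}\prod_i\big(1+t_k\varphi(b_i)\big).\tag{14}$$

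There is no linear term. Two inputs of the same site have correlation $\langle\varphi,R_s\varphi\rangle$. Two inputs in different groups have correlation $\langle P\varphi,R_fP\varphi\rangle$. The quadratic term is therefore

$$\frac{C(C-1)}{2K}\Big(\frac{\langle\varphi,S\varphi\rangle}{\sqrt{C-1}}\sum_kt_k^2+\frac{\langle\varphi,X\varphi\rangle}{\sqrt{K-1}}\sum_{k\ne l}t_kt_l\Big).\tag{15}$$

First take all $t_k$ equal. Minimality of $\pi$ gives $X\succeq-S/\sqrt B$.

Next, $X=-S\bar Q\bar P$ gives $X^2\preceq\kappa^2S^2$ with $\kappa=1+O(\epsilon)$. The square root is operator monotone, so $X\preceq\kappa S$. The trace of the product of the positive operators $\kappa S-X$ and $X+S/\sqrt B$ is non-negative. Together with (12) this yields

$${\rm tr}(SX)\ge\frac{\|X\|^2-\kappa\|S\|^2/\sqrt B}{\kappa-1/\sqrt B}\ge(1-O(\sqrt\delta))\,w.\tag{16}$$

Now take $t_1=t$, $t_2=-t$ and all other $t_k=0$, with $t>0$ small. By (6), the left side of (14) is at least $-me$. We integrate (14) against $\mathfrak n(d\varphi)$ and estimate the terms beyond (15).

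Any marginal of $\nu$ or $\nu_s$ has a density within $O(\sqrt w)$ of $1$, in $L^2$ of the product of its one-dimensional marginals. This holds because its relative entropy is at most $D_f+KD_s=O(w)$. For $j\ge2$, (13) gives

$$\Big\|\int\varphi^{\otimes j}\,d\mathfrak n\Big\|_2^2=\iint\langle\varphi,\varphi'\rangle^j\,d\mathfrak n\,d\mathfrak n\le\|S\|^2=O(w).$$

By the Cauchy–Schwarz inequality, the terms of degree at least three inside the logarithms contribute $O(t^3w)$. Each argument of a logarithm is $1+O(t^2\sqrt w)$, so linearizing the logarithms costs $O(t^4w)$. Hence

$$\frac{{\rm tr}(SX)}{\sqrt B}-\frac{\|S\|^2}{C-1}\le O(tw)+O(me/t^2).$$

By (16),

$$\Big(\frac1{\sqrt B}-\frac1{C-1}-O(\sqrt\delta)-O(t)\Big)w\le O(me/t^2).$$

Since $C>K$, we have $\sqrt B<C-1$. We can therefore fix $\delta$ and $t$, depending only on $K$ and $C$, so that the bracket is positive. This gives $w=O(me)$ and completes the proof of Proposition 8. ∎

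### D. Raising the first breaking parameter

We now prove Theorem 1, with the constant $c$ of Proposition 8. Fix $T$ and $0<n<n_0$. For a large integer $L$, let $p_*+e_j$ be the minimum of $\mathcal P$ over the trials with parameters

$$\frac jL,\ \frac{j+1}L,\ \dots,\ \frac{L-1}L.$$

The parameters of any fixed trial can be rounded to this grid with $j=1$, and trivial levels can be inserted. Hence $e_1\to0$ as $L\to\infty$.

Let $j/L\le n$. Take a minimizer for $e_j$ and raise its first parameter to $(j+1)/L$. Two consecutive levels with the same parameter merge into one, so the result is admissible for $e_{j+1}$. The derivative $\partial^2\mathcal P/\partial m_1^2$ is bounded in terms of $K$, $C$ and $\beta$ alone, because the brackets in (3) are bounded. Proposition 8 therefore gives

$$e_{j+1}\le(1+A\beta/L)\,e_j+O_\beta(L^{-2}).$$

For the first $j$ with $j/L>n$, it follows that $e_j\le e^{A\beta}\big(e_1+O_\beta(1/L)\big)\to0$. This proves (b).

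By (b) and (5), $\limsup(Nn)^{-1}\log[Z^n]\le p_*$. Jensen's inequality and (6) give the matching lower bound, and (6) is the case $n=0$. This proves (a). ∎

## IV. Summary and Discussion

For $K\ge3$ and even $C>K$, the function $\phi(n)$ of the regular $\pm J$ model is constant on an interval to the right of the origin, at every temperature. As $T\to0$ the length of this interval is of order $T$. The limit $n\to0$ can therefore be replaced by evaluation at a positive replica number, as the thermodynamic construction requires.

The construction of Ref. [7] makes a second assumption, that the RS solution is exact down to the plateau. We have not proved this, and it is expected to fail in a Gardner phase. Equation (5) with $r=1$ does show that the construction gives a rigorous lower bound on the free energy for these $K$ and $C$, including $K=3$. Theorem 1 shows that the plateau survives whether or not that bound is attained.

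The three hypotheses enter at separate points. The condition $K\ge3$ removes the odd functions in Step 3. For $K=2$ these carry the continuous transition, and no plateau is expected in the SG phase [10]. The condition $C>K$ gives the strict inequality in Step 5; it is also the predicted condition for a static transition [19]. Evenness of $C$ is needed to cut a site into equal halves.

For odd $C$ we obtain the plateau only on a typical fixed hypergraph, through Proposition 3. It also remains open whether the fluctuations caused by the hypergraph are bounded, as those caused by the couplings are.

## Appendix: The Cavity Bound

We prove (7) by the Aizenman–Sims–Starr scheme [26]. The new point is that one and the same trial must be obtained in all $K$ slots. Symmetry is used for a similar purpose in the fully connected Potts model in Ref. [27]. In this appendix, constants may depend on $K$, $C$ and $\beta$.

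We use the following theorem of Panchenko (Ref. [16], Theorem 1.1). Let $(s_i^l)$ be an array of signs that is separately exchangeable in the sites $i$ and the replicas $l$, and let $\langle\cdot\rangle$ be the average over its directing measure. Suppose that the Franz–De Sanctis identities [28] hold:

$$\mathbb E\frac{\langle\Phi\,\varphi(s_V^1)\prod_{l\le j}g(s_V^l)\rangle}{\langle g(s_V)\rangle^j}=\mathbb E\langle\Phi\rangle\;\mathbb E\frac{\langle\varphi(s_V)g(s_V)\rangle}{\langle g(s_V)\rangle}.\tag{A1}$$

Here $V$ is any finite set of sites, $\varphi$ and $g>0$ are any functions, and $\Phi$ is any function of the first $j$ replicas on finitely many other sites. Then the law of the array is a weak limit of Mézard–Parisi arrays.

In a Mézard–Parisi array, each replica chooses a leaf $\alpha$ according to the normalized weights of a cascade of finite depth. The spins are then independent, with means $x_{i,\alpha}$. The $x_i$ are independent copies of a field that has an additional first level with parameter zero.

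**1. An auxiliary model.** Let $M$ be a multiple of $C$, and fix a small $\rho>0$. In each slot of the partite model, leave $M_0=C\lfloor\rho M/C\rfloor$ uniformly chosen legs *open*, and partition the others into sites. An interaction with an open leg has the constant weight $\cosh\beta$. For an open leg $a$, let $s_a$ be the product of the spins in its interaction.

Add a Poisson number, of mean $\rho^2M$, of weights

$$\exp\{\xi\,(1+h\,v(a,a'))\,s_as_{a'}\},\qquad v(a,a')=\mathbf 1\{a,a'\text{ lie in the same slot}\}-1/K.$$

Here $a,a'$ are independent uniform open legs, $\xi$ is a uniform sign, and $0\le h\le1$. Let $F_M(h)$ be the mean of $\log Z$ in this model. It differs from $[\log Z^{\rm part}]$ by $O(\rho M)$.

Divide the interactions into two blocks. Condition on the open legs and on the positions of the added weights. With probability $1-O(M^{-2})$, no leg carries more than $\log M$ of these weights. By (4), confining the sites to the blocks raises the mean of $\log Z$ by at most $O(M^{3/4})$.

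One added weight of strength $y$ contributes

$$\log\cosh y-\sum_{j=2,4,\dots}\frac{\tanh^jy}{j}\,[\langle s_as_{a'}\rangle^j].\tag{A2}$$

This is a constant minus a positive semidefinite kernel. At $h=0$, the usual interpolation of Poisson intensities therefore shows that confining the added weights to the blocks also lowers the mean. Correcting the numbers of open legs in the blocks costs $O(\sqrt M)$.

Thus $F_M(0)$ is superadditive up to $O(M^{3/4})$. By the de Bruijn–Erdős form of Fekete's lemma, $F_M(0)/M$ converges.

**2. The slots are equivalent.** Now confine the sites to $L$ equal blocks, with $L$ fixed, and equalize the numbers of open legs. Keep the added weights unconfined. This raises $F_M(h)$ by at most $o(M)$.

Rotate the slot labels of each block by an independent uniform element of $\mathbb Z_K$. This preserves the law of the blocks and affects only the values $v(a,a')$. When $a$ and $a'$ lie in different blocks, the rotated value has mean zero. Since $\log Z$ is convex in the strengths, Jensen's inequality allows us to replace these values by zero.

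The remaining added weights have expected number $O(M/L)$. Therefore

$$F_M(h)\ge LF_{M/L}(0)-O(M/L)-o(M).$$

Letting $M\to\infty$ and then $L\to\infty$ gives $F_M(h)\ge F_M(0)-o(M)$.

Let $q_j^k$ be the average of $s_a^1\cdots s_a^j$ over the open legs of slot $k$, and let $\bar q_j$ be the mean of $q_j^k$ over $k$. The Poisson add-one formula and (A2) give

$$F_M'(h)=-\rho^2M\big(\Theta(h)+O(h)\big),\qquad\Theta(h)=\sum_{j=2,4,\dots}\frac{\tanh^{j-1}1}{K^2\cosh^21}\sum_k\big[\langle(q_j^k-\bar q_j)^2\rangle\big].$$

Consequently, for $0<h_0\le1$,

$$\limsup_{M\to\infty}\frac1{h_0}\int_0^{h_0}\Theta(h)\,dh=O(h_0).\tag{A3}$$

This remains true if $M_0$ is changed by a constant, or if further weights of bounded expected total size are added.

**3. Two cavity increments.** Let $\theta=\tanh\beta$. A *site gadget* on $C$ open legs is the factor

$$\sum_\sigma\prod_{i\le C}(1+\theta J_i\sigma s_{a_i}).$$

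An *interaction gadget* on $K(C-1)$ open legs is the factor

$$\sum_{\sigma_1,\dots,\sigma_K}e^{\beta J\sigma_1\cdots\sigma_K}\prod_{k\le K,\,i<C}(1+\theta J_{k,i}\sigma_ks_{a_{k,i}}).$$

All the signs are fresh. Let $\Gamma$ be the mean increment of $\log Z$ from $C$ interaction gadgets, minus the mean increment from $K(C-1)$ site gadgets. Here all legs are drawn independently and uniformly, without regard to slots.

The gadgets are bounded above and below. By polynomial approximation of the logarithm, $\Gamma$ is a bounded continuous function of the law of the array $(s^l_{a_i})$.

We claim that $\Gamma\ge Kp_*$ for a Mézard–Parisi array. Replace the zero parameter by a small positive one, and define a symmetric field $u$ by $\tanh u=\theta Jx$. We have $1+\sigma\tanh u=e^{\sigma u}/\cosh u$. Let $\pi$ be the type of $u$ tilted by $-\log\cosh u$. Both families of gadgets use $KC(C-1)$ legs, so the constants produced by (1) cancel. By additivity of $\mathcal N$, $\Gamma$ is then a limit of values $K\mathcal P(\pi)$, which proves the claim.

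**4. Enforcing (A1).** Enumerate the triples $(|V|,\varphi,g)$ with rational values. For each of the first $L'$ triples, add a Poisson number, of mean $U$, of weights $g\,e^{t\varphi}$ on independent uniform open legs. Each triple has its own parameter $t$, uniform in $[0,U^{-1/4}]$.

Fix the unperturbed system, and let $\Sigma$ be the sum of $\varphi$ over the weights of one triple. Then $\log Z$ is convex in $t$, its derivative $\langle\Sigma\rangle$ has mean size $O(U)$, and its fluctuations at fixed parameters are $O_{L'}(\sqrt U)$.

Integrating the second derivative bounds the thermal variance of $\Sigma$ by $O(U^{5/4})$, on average over $t$. Difference quotients with step $U^{-3/8}$ bound the mean fluctuation of $\langle\Sigma\rangle$ by $O_{L'}(U^{7/8})$, again on average over $t$. Hence $\Sigma/U$ concentrates.

The Poisson add-one formula turns $\mathbb E\langle\Phi\,\Sigma(s^1)\rangle=\mathbb E\langle\Phi\rangle\,\mathbb E\langle\Sigma\rangle+o(U)$ into (A1), with a vanishing error. We let $L'\to\infty$ slowly with $U$.

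It follows that the perturbed system satisfies

$$\Gamma\ge Kp_*-o_U(1)\tag{A4}$$

on average over the parameters, uniformly in the unperturbed system. Indeed, suppose not. Since $\Gamma$ is bounded, we could choose a sequence of systems and parameters along which all errors in (A1) vanish while $\Gamma$ stays a fixed amount below $Kp_*$. A subsequential limit of the arrays would contradict Panchenko's theorem and Part 3.

**5. Telescoping.** Include the perturbation of Part 4 in all systems. Start from $M$ interactions with $M_0+C(C-1)$ open legs per slot, and extend this system in two ways.

- Adding $C-1$ random sites in each slot gives the hypergraph with parameters $(M,M_0)$.
- Adding $C$ new interactions, each with $K$ new sites attached to open legs of the proper slots, gives the hypergraph with parameters $(M+C,M_0)$, conditioned on an event. The event is that the new interactions have no open leg and share no site.

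This event has probability $1-O(\rho)$ and depends on the positions of $KC$ legs. Changing those positions by transpositions changes the conditional mean of $\log Z$ by $O(1)$. The conditioning therefore costs $O(\rho)$.

Moving the added weights to the new set of open legs costs $O(\rho)+o(1)$. Except with probability $O(\rho)+o(1)$, the legs that we close are distinct and are the only open legs of their interactions. In that case the new factors are exactly the gadgets of Part 3, except that each leg is drawn from a prescribed slot.

Approximate the logarithm by a polynomial and average over the fresh signs. Each leg then contributes one multi-overlap of even order. The effect of prescribing the slots thus vanishes as $\Theta\to0$.

We average over $h\in[0,h_0]$ and use (A3) and (A4). For large $M$, the mean increment of $\log Z$ from $(M,M_0)$ to $(M+C,M_0)$ is at least

$$Kp_*-O(\rho)-o_U(1)-o_{h_0}(1).$$

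Sum these increments over $M$. The changes of $M_0$ cost $O(\rho M)$ in total, and $C$ interactions correspond to $K$ sites. Letting $M\to\infty$, then $h_0\to0$, $U\to\infty$ and $\rho\to0$ proves (7). ∎
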